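# Decision Tree Construction in Three Dimensions: Coming Within an Almost-Polynomial Factor is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goodrich, Mirelli, Orletsky, and Salowe showed that finding a smallest linear decision tree for $n$ red and blue points in $\mathbb{R}^3$ is NP-hard. We prove that, in the same dimension, it is NP-hard even to approximate the optimal size within a factor of $n^{1/(\log\log n)^c}$, for an absolute constant $c$. This holds for points in general position with polynomially bounded integer coordinates. It still holds if the algorithm may misclassify $n^{1-\beta}$ points, for any fixed $\beta\in(0,1)$, and has to compete only with decision lists. The proof is a geometric reduction from depth-three Minimum Monotone Satisfying Assignment that loses only a constant factor. If the sliding scale conjecture is true, the hardness factor rises to $n^\delta$ for some $\delta>0$.

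## 1 Introduction

A learner who receives $n$ labeled points in $\mathbb{R}^d$ usually wants the simplest classifier that explains them. One standard kind of classifier is the *linear decision tree*. Each internal node holds an affine function $f$ and sends a point $y$ to one child if $f(y)\ge 0$ and to the other if $f(y)<0$. Each leaf holds a class label. When $d$ is fixed there are only polynomially many ways to split the sample at a node, so one may hope for an efficient way to build a nearly smallest tree. We show that, unless P = NP, this hope fails already for two classes in $\mathbb{R}^3$.

### 1.1 Being Exact is Hard

Optimal decision trees are NP-hard to find for abstract tests [14] and for hyperplane tests in unbounded dimension [4, 17]. The closest earlier result is Theorem 2.1 of Goodrich, Mirelli, Orletsky, and Salowe [11] (see also Das and Goodrich [6]), which says that the exact problem is NP-complete in $\mathbb{R}^3$. Their reduction starts from vertex cover in planar graphs. That problem has an approximation scheme [2], so the reduction excludes no constant approximation ratio above 1.

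Grigni, Mirelli, and Papadimitriou [12] proved polynomial inapproximability unless NP = ZPP, but their dimension grows with the input. If splits must be axis-parallel, the problem can be solved exactly in polynomial time in every fixed dimension [16]. Recent hardness results for polyhedral separation in $\mathbb{R}^3$ [13] and for guillotine covering in the plane [10] concern exact optimization. We know of no published result that rules out even a constant ratio for linear decision trees in $\mathbb{R}^3$.

### 1.2 Being Close is Hard Too

We show that the ratio $n^{1/(\log\log n)^c}$ is NP-hard to achieve in $\mathbb{R}^3$. This ratio eventually exceeds $2^{(\log n)^{1-\alpha}}$ for every fixed $\alpha>0$. We do not obtain a fixed polynomial ratio from P $\ne$ NP alone. Our geometric reduction loses only a factor of 24, however, so any polynomial hardness for the source problem carries over to trees.

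The idea is as follows. We draw a grid on a parabolic cylinder and put a blue point at each grid site, with red points very close to it in certain directions. The grid can be classified cheaply by cutting it into thin parallel slices, in any one of many directions. Red points that lie exactly along the slices get in the way. Because the cylinder is curved, one plane can shave off a whole column of such points beforehand, and that plane serves every grid stacked along the cylinder. Each grid thus chooses a direction, and the tree pays for the *union* of the columns that these choices require. Most of our work goes into showing that arbitrary trees cannot do much better.

Forcing a split with a close red-blue pair is an idea from [11]. We also use Jarník's count of lattice points on a convex curve [15] and a Vandermonde perturbation in the style of Emiris and Canny [9]. The hardness of the source problem is known [7, 8].

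## 2 Approximation is Hard in Three Dimensions

As in [11], the size $|T|$ of a tree $T$ is its number of internal nodes, which we simply call nodes. A *decision list* is a tree in which every node has a leaf as a child. We study the following problem.

> MIN-DECISION-TREE. Given a set $S$ of $n$ red and blue points in $\mathbb{R}^3$, find a smallest linear decision tree that classifies $S$ correctly.

**Theorem 2.1:** *There is a constant $c$ such that the following holds for every fixed $\beta\in(0,1)$. Given an integer $k$ and a set $S$ of $n$ red and blue points in $\mathbb{Z}^3$, with no four coplanar and with coordinates bounded by a polynomial in $n$, it is NP-hard to distinguish between these two cases:*

1. *Some decision list of size at most $k$ classifies $S$ correctly.*
2. *Every linear decision tree that misclassifies at most $n^{1-\beta}$ points of $S$ has size greater than $k\cdot n^{1/(\log\log n)^c}$.*

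The rule for points lying on a splitting plane does not matter here. Such points are affinely independent, so a small motion of the plane sends them to any sides we like.

Our source problem is depth-three Minimum Monotone Satisfying Assignment [1, 8], which is equivalent to Red-Blue Set Cover (see [5]).

> MMSA$_3$. An instance $I$ consists of a finite set $U$ and a list of *requirements*. Each requirement is a nonempty list of nonempty subsets of $U$, called its *options*. A set $X\subseteq U$ is *feasible* if it contains some option of every requirement. Find the least size $\mathrm{opt}(I)$ of a feasible set.

Sections 3 and 4 prove the following reduction.

**Theorem 2.2:** *Fix $\beta\in(0,1)$. From an instance $I$ of* MMSA$_3$ *one can compute in polynomial time a positive integer $\Delta$ and a set $S$ of $n$ points, of the form required in Theorem 2.1, such that:*

*(a) some decision list of size at most $3\Delta\cdot\mathrm{opt}(I)$ classifies $S$ correctly;*

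*(b) every linear decision tree that misclassifies at most $n^{1-\beta}$ points of $S$ has size at least $\Delta\cdot\mathrm{opt}(I)/8$.*

The only other ingredient is the main construction of Dinur, Harsha, and Kindler, taken before their final sequential repetition.

**Theorem 2.3** ([7, Theorem 5.1])**:** *For some constant $a$, satisfiability of circuits of size $N$ has a polynomial-time PCP verifier with $O(\log N)$ random bits, perfect completeness, and soundness error at most $N^{-1/(\log\log N)^a}$. The verifier makes one nonadaptive query to each of $r=O(\log\log N)$ proof tables. Answers have $O(\log N)$ bits, and for each random string the first answer of an accepted tuple determines the others.*

In particular, all accepted tuples can be listed in polynomial time.

**Proof of Theorem 2.1:** We first turn the verifier into an instance $I$ by the standard argument (cf. Dinur and Safra [8]). Let $Q$ be the number of random strings and $\xi$ the soundness error. Let $d_j$ be the number of strings that query position $j$, so that $\sum_j d_j=rQ$. We ignore positions that are never queried. We may assume that every string has an accepted tuple, since otherwise the circuit is unsatisfiable.

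For each answer $\sigma$ that occurs at position $j$ in an accepted tuple, put $d_j$ copies of $(j,\sigma)$ into $U$. Each random string is a requirement. It has one option for each accepted tuple, consisting of all copies of the $r$ pairs in that tuple. If the circuit is satisfiable, a correct proof shows that $\mathrm{opt}(I)\le rQ$.

Suppose that the circuit is unsatisfiable and $X$ is feasible. Let $\Sigma_j\neq\emptyset$ be the set of answers $\sigma$ for which $X$ contains every copy of $(j,\sigma)$. Form a proof by choosing each answer independently and uniformly from $\Sigma_j$. For a string $\omega$, let $l_\omega$ be the mean of $|\Sigma_j|$ over its $r$ queries. By the arithmetic-geometric mean inequality, $\omega$ accepts with probability at least $l_\omega^{-r}$. The mean of the numbers $l_\omega$ is $\sum_j d_j|\Sigma_j|/(rQ)\le |X|/(rQ)$. Convexity now gives $\xi\ge(|X|/(rQ))^{-r}$, so $\mathrm{opt}(I)\ge rQ\,\xi^{-1/r}$.

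Apply Theorem 2.2 and set $k=3\Delta rQ$. A satisfiable circuit yields case 1. For an unsatisfiable circuit, every tree with at most $n^{1-\beta}$ errors has size at least
$$k\,\xi^{-1/r}/24. \tag{1}$$
By padding $I$ as in Section 3 we may assume that $N\le n\le N^{O(1)}$. For large $N$, the bound (1) then exceeds $k\cdot n^{1/(\log\log n)^{a+2}}$. We take $c=a+2$. □

## 3 Constructing the Point Set

By adding unused elements and repeating requirements and options, we may assume that $U=\{0,\dots,M-1\}$ with $M\ge2$, and that there are $M$ requirements with $M$ options each. Let $C(i,\theta)$ be option $\theta$ of requirement $i$, for $1\le i,\theta\le M$. Put
$$D=4M^3,\qquad \Lambda=40M^2D,\qquad R=8\Lambda^2D,\qquad W=(4R\Lambda)^{\lceil1/\beta\rceil},$$
and
$$\Delta=DW/M=4M^2W.$$

We also use two small numbers, $\epsilon=M^{-c_1}$ and $\eta=M^{-c_2}$. The integer constant $c_1$ is chosen sufficiently large, and then $c_2$ is chosen sufficiently large in terms of $c_1$. Both depend only on $\beta$. In particular, we require $\epsilon(D+1)\Lambda\le1/4$.

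### 3.1 The Planar Pattern

For $z=(s,t)\in\mathbb{R}^2$ let
$$x(z)=Ds+t.$$
The vector $v_0=(-1,D)$ has $x(v_0)=0$. Requirement $i$ is represented by the *grid*
$$P_i=\{0,\dots,W-1\}^2+iWv_0 .$$
The grids are disjoint, and their points are called *sites*. The *column* of a site $p$ is the integer $x(p)\in[0,2DW)$. The *type* of a site, or of its column, is $x(p)\bmod M$, viewed as an element of $U$.

Let $V$ be the set of integer vectors $v$ with coprime coordinates such that $\|v\|_\infty\le\Lambda$ and $x(v)>0$. No two vectors of $V\cup\{v_0\}$ are parallel. We attach an option of requirement $i$ to each $v\in V$ by setting
$$C_i(v)=\begin{cases}C(i,\theta)&\text{if } v=(1,\theta)\text{ with }1\le\theta\le M,\\ C(i,1)&\text{otherwise.}\end{cases}$$
The *cluster* of a site $p\in P_i$ consists of:

- a blue point at $p$;
- a red *guard* at $p+\epsilon v_0$;
- a red *blocker* at $p+\epsilon v$ for each $v\in V$ such that $C_i(v)$ contains the type of $p$.

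Let $Z$ be the union of the clusters and let $n=|Z|$. Then $MW^2\le n\le9\Lambda^2MW^2$. Since $n^\beta\ge W^\beta\ge4R\Lambda\ge72M^2\Lambda^2$, we have
$$n^{1-\beta}\le W^2/(8M). \tag{2}$$

### 3.2 Lifting to Three Dimensions

The points of $Z$ lie in $\epsilon\mathbb{Z}^2$ and satisfy $|t|\le2MDW$. Hence the linear function $\tau(z)=t+(5MDW/\epsilon)s$ is injective on $Z$. Define
$$\psi(z)=\big(s,\;t,\;x(z)^2\big),\qquad \phi(z)=\psi(z)+\eta\,\big(\tau(z),\;\tau(z)^2,\;\tau(z)^3\big),$$
and let $S=\phi(Z)$, with the colors inherited from $Z$.

**Lemma 3.1:** *The images under $\phi$ of any four distinct points of $Z$ are affinely independent.*

**Proof:** The determinant with rows $(1,\phi(z))$ is a cubic polynomial in $\eta$. Its leading coefficient is the Vandermonde determinant of four distinct values of $\tau$, so it is nonzero. After multiplication by $\epsilon^{-9}$, its coefficients are integers bounded by some $B=M^{O(1)}$ that does not depend on $\eta$. For $0<\eta<1/(3B)$, its lowest nonzero term is larger in absolute value than all the others together. □

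Scaling $S$ by $1/(\epsilon^3\eta)$ gives polynomially bounded integer coordinates and changes no tree size. We work with the unscaled set, and we say that a tree routes or classifies $z\in Z$ when it does so to $\phi(z)$.

### 3.3 A Short Decision List

**Proof of Theorem 2.2(a):** Let $X$ be a smallest feasible set. For each integer $j\in[0,2DW)$ with $j\bmod M\in X$, send the points with
$$(x-j-\epsilon/2)(x-j-1/2)<0$$
to a red leaf. The left side is an affine function of $\psi(z)$. Blue points and guards have integer values of $x$, while the blockers of sites in column $j$ have $x-j\in[\epsilon,1/4]$. The test therefore removes exactly those blockers. These tests use $2\Delta|X|$ nodes.

Next, treat the grids in the order $i=1,\dots,M$. Choose $\theta$ with $C(i,\theta)\subseteq X$, and let $L(z)=t-\theta s$. The blockers of $P_i$ in direction $(1,\theta)$ have all been removed. For every other $v\in V\cup\{v_0\}$, the value $L(v)$ is a nonzero integer of absolute value at most $(M+1)\Lambda$. Thus $L$ is an integer on each blue point of this grid, and on each remaining red point of the grid its distance from the nearest integer lies in $[\epsilon,1/4]$.

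On $P_i$ the values of $L$ lie in the interval
$$iW(D+\theta)+[-\theta(W-1),\,W-1].$$
For each integer $l$ in this interval, in increasing order, send the remaining points with $L<l-\epsilon/2$ to a red leaf, and then those with $L<l+\epsilon/2$ to a blue leaf. After the last integer $l^*$, send those with $L<l^*+1/2$ to a red leaf. Points in the clusters of later grids have $L\ge l^*+3/4$ and are untouched. So these tests classify and remove exactly what is left of grid $i$.

Altogether the grids use at most $M(2(M+1)W+1)\le\Delta$ nodes. The list has size at most $2\Delta|X|+\Delta\le3\Delta|X|$.

Every affine function used has coefficients of size $M^{O(1)}$ and absolute value at least $\epsilon^2/4$ on $\psi(Z)$. By the choice of $\eta$, all tests have the same outcomes on $\phi(Z)$. □

## 4 No Tree Does Much Better

Fix a tree $T$ that misclassifies at most $n^{1-\beta}$ points. Since $\mathrm{opt}(I)\le M$, Theorem 2.2(b) is immediate if $|T|\ge M\Delta=DW$. We therefore assume that
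$$|T|<DW. \tag{3}$$
A node *separates* two points if its test has different outcomes on them, whether or not they reach that node.

### 4.1 Rounding the Splits

We first replace each plane by one that passes exactly through the sites whose clusters it splits.

**Lemma 4.1:** *For each node $w$, with affine function $f$, there is a nonzero polynomial*
$$g_w=a_0+a_1x+a_2x^2+a_3t$$
*on the plane such that, for every site $p$ and every point $z$ in its cluster,*
$$f(\phi(z))\ge0\ \Rightarrow\ g_w(p)\ge0,\qquad f(\phi(z))<0\ \Rightarrow\ g_w(p)\le0 .$$

**Proof:** If $f$ is identically zero, take $g_w=1$. Otherwise scale $f$ so that $f(y)=u\cdot(1,y)$ for a unit vector $u\in\mathbb{R}^4$. For each $z$ in the cluster of $p$, form the vector $\pm(1,\psi(p))$, with the plus sign exactly when $f(\phi(z))\ge0$. Let $Y$ be the set of these vectors. Their entries are integers bounded by some $H=M^{O(1)}$ that does not depend on $\epsilon$ or $\eta$. The functions $1,s,t,x^2$ are linearly independent and have the same span as $1,x,x^2,t$. It therefore suffices to find $u'\ne0$ with $u'\cdot y\ge0$ for all $y\in Y$.

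If there is no such $u'$, the origin is interior to the convex hull of $Y$. Each facet of this hull spans a hyperplane through four points of $Y$. That hyperplane has an equation $\nu\cdot y=b$, where $\nu$ is an integer vector of $3\times3$ minors with $\|\nu\|\le96H^3$, and $b$ is a nonzero integer. The hull therefore contains the ball of radius $\rho=1/(96H^3)$ about the origin. It follows that $u\cdot y\le-\rho$ for some $y\in Y$.

On the other hand, the choice of $\epsilon$ and $\eta$ gives $\|\phi(z)-\psi(p)\|<\rho$ whenever $z$ is in the cluster of $p$. Hence $u\cdot y>-\rho$ for all $y\in Y$, a contradiction. □

Fix one such $g_w$ for each node. Two consequences will be used below.

- **(A)** If $w$ separates two points in the cluster of $p$, then $g_w(p)=0$.
- **(B)** If $g_w(p)>0>g_w(p')$, then $w$ separates the blue points $p$ and $p'$.

**Lemma 4.2:** *Let $\ell$ be a line with direction $v\in V\cup\{v_0\}$. A node separates $p$ from $p+\epsilon v$ for at most three sites $p\in\ell$.*

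**Proof:** On $\ell$, the function $f\circ\phi$ is a polynomial of degree at most three. If it is identically zero, nothing on $\ell$ is separated. Otherwise each separated pair gives a root in the segment $[p,p+\epsilon v]$, and these segments are disjoint. □

We divide the nodes into three kinds.

- A *column node* has $a_3=0$. Its polynomial depends only on $x$ and has at most two roots. Columns that are roots are *marked*. At most $2|T|$ columns are marked in all.
- A *slicing node* has $a_3\ne0$ and $a_2=0$, and its zero set is a line $\ell_w$ parallel to a vector of $V$. That vector is the *direction* of the node.
- Every other node is *stray*. Its zero set is a parabola, or a line parallel to no vector of $V\cup\{v_0\}$.

### 4.2 Most Sites are Good

For each node $w$ and grid $P_i$ we declare some sites of $P_i$ *exceptional*.

If $w$ is a column node, these are the sites whose blue point it separates from their guard. If $w$ is stray, they are all sites with $g_w(p)=0$.

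If $w$ is a slicing node with direction $v$, let $p_1,\dots,p_h$ be the sites of $P_i\cap\ell_w$ whose blue points reach $w$, in increasing order of $x$. The site $p_j$ is exceptional if one of the following holds:

- **(i)** $j\le2R$ or $j>h-2R$;
- **(ii)** condition (i) fails and $x(p_{j+2\Lambda})-x(p_{j-2\Lambda})>R$;
- **(iii)** $w$ separates $p_j$ from $p_j+\epsilon v$.

A site is *good* if it is exceptional for no node and its whole cluster is classified correctly.

**Lemma 4.3:** *Fewer than $W^2/(4M)$ sites are not good.*

**Proof:** We show that each node has at most $5W/\Lambda$ exceptional sites in each grid. Note that $W/\Lambda\ge4R\ge9\Lambda^2$.

For a column node, (A) confines the exceptional sites to two lines with direction $v_0$. By Lemma 4.2 there are at most six of them.

For a stray node whose zero set is a line, consecutive lattice points on that line differ by more than $\Lambda$ in some coordinate. So the line contains at most $W/\Lambda+1$ sites of the grid.

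For a parabola we use Jarník's argument [15]. If the parabola contains at least three sites of the grid, they are the vertices of a convex polygon inside a square of side $W$. The edge vectors of this polygon are distinct integer vectors of total $\ell_1$-length at most $4W$. At most $9\Lambda^2$ of them have $\ell_\infty$-length at most $\Lambda$, and at most $4W/\Lambda$ are longer.

For a slicing node, (i) accounts for at most $4R$ sites and (iii) for at most three. The gaps $x(p_{j+1})-x(p_j)$ sum to less than $2DW$, and each gap contributes to at most $4\Lambda$ of the differences in (ii). So (ii) accounts for at most $8\Lambda DW/R=W/\Lambda$ sites.

By (3), the total number of exceptional sites is less than $DW\cdot M\cdot5W/\Lambda=W^2/(8M)$. By (2), at most $W^2/(8M)$ clusters contain a misclassified point. □

A slicing node $w$ *carries* a site $p$ if $p\in\ell_w$ and the blue point $p$ reaches $w$.

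**Lemma 4.4:** *Every good site $p$ is carried by some slicing node. If $p$ has a blocker $p+\epsilon v$ and its column is unmarked, then $p$ is carried by a slicing node whose direction is not $v$.*

**Proof:** Let $z$ be a red point in the cluster of $p$. Since $p$ and $z$ are both classified correctly, some node $w$ is reached by both and separates them. By (A), $g_w(p)=0$. Since $p$ is not exceptional, $w$ is not stray.

If $z$ is the guard, $w$ cannot be a column node, again because $p$ is not exceptional. So $w$ is a slicing node that carries $p$.

If $z=p+\epsilon v$ is a blocker and the column of $p$ is unmarked, then $w$ again cannot be a column node. So it is a slicing node that carries $p$, and by (iii) its direction is not $v$. □

### 4.3 Neighboring Slices are Parallel

In a planar decision tree two cuts never cross. On the cylinder this needs proof, because two chords whose projections cross may pass at different heights.

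**Lemma 4.5:** *Let $p$ and $p'$ be good sites of the same grid, with $p'-p\in\{(0,0),(0,1),(0,-1)\}$. If $w$ carries $p$ and $w'$ carries $p'$, then $w$ and $w'$ have the same direction.*

**Proof:** Suppose that their directions $v$ and $v'$ differ. Then $w\neq w'$, and $\ell_w$ and $\ell_{w'}$ cross at a point
$$o=p+\lambda v=p'+\lambda'v'.$$
Since $\det(v,v')$ is a nonzero integer, Cramer's rule gives $|\lambda|,|\lambda'|\le\Lambda$.

Consider two points $y,y'$ on one of these lines, on opposite sides of $o$. Write $o=\mu y+(1-\mu)y'$ with $0<\mu<1$, and define the *spread* of the pair as
$$\sigma=|x(y)-x(o)|\cdot|x(y')-x(o)|.$$
Every polynomial $g=a_0+a_1x+a_2x^2+a_3t$ satisfies
$$\mu g(y)+(1-\mu)g(y')=g(o)+a_2\sigma. \tag{4}$$

Let $p=p_j$ in the list of Section 4.2 for $w$. Call $p_{j-2\Lambda},p_{j+2\Lambda}$ the *near pair* of $w$, and $p_{j-2R},p_{j+2R}$ its *far pair*. These sites exist because (i) fails for $p$.

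Consecutive sites in the list differ by positive integer multiples of $v$, so $o$ lies strictly between the points of the near pair. Since (ii) fails, the near pair has spread at most $R^2/4$, and $|x(o)-x(p)|\le R$. Each point of the far pair differs from $p$ by at least $2R$ in $x$. Hence the far pair also has $o$ strictly between its points, and its spread is at least $R^2$. In the same way, $w'$ has a near pair and a far pair with these properties.

Suppose first that one node is an ancestor of the other, say $w'$ of $w$. The polynomial $g_{w'}$ is affine with zero set $\ell_{w'}$, so it has strictly opposite signs on the near pair of $w$. By (B), $w'$ separates these two blue points. This is impossible, since both reach $w$.

Otherwise $w$ and $w'$ lie below different children of a node $w^*$. Choose $g=\pm g_{w^*}$ so that $a_2\ge0$. By Lemma 4.1, $g$ is nonnegative on the sites carried by one of $w,w'$ and nonpositive on those carried by the other. By symmetry, assume that it is nonnegative for $w$. Apply (4) to the near pair of $w$, with spread $\sigma$, and to the far pair of $w'$, with spread $\sigma'>\sigma$. This gives
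$$g(o)+a_2\sigma\ \ge\ 0\ \ge\ g(o)+a_2\sigma'.$$
Hence $a_2=0$ and $g(o)=0$. Now (4) and the sign conditions force $g$ to vanish on both pairs. So $g$ is affine and vanishes on two distinct lines. It is therefore the zero polynomial, contrary to Lemma 4.1. □

### 4.4 Recovering a Feasible Set

**Proof of Theorem 2.2(b):** For integers $0\le s<W$ and $0\le t\le W-M$, the *window* at $(s,t)$ consists of the sites
$$q_{i,j}=(s,\,t+j)+iWv_0,\qquad 1\le i\le M,\quad 0\le j<M.$$
In every grid the window meets the same $M$ consecutive columns $Ds+t+j$, one of each type.

There are at least $W^2/2$ windows, and each site lies in at most $M$ of them. By Lemma 4.3, more than $W^2/4$ windows consist entirely of good sites.

A column contains at most $W/D$ sites of each grid, since it determines $t$ modulo $D$ and $D$ divides $W$. So each column meets at most $MW/D$ windows. By averaging, some window of good sites meets at most
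$$\frac{2|T|\cdot MW/D}{W^2/4}=\frac{8|T|}{\Delta}$$
marked columns. Fix this window, and let $X$ be the set of types of the marked columns that it meets.

We claim that $X$ is feasible. Fix a requirement $i$. By Lemma 4.4, each of $q_{i,0},\dots,q_{i,M-1}$ is carried by a slicing node. By Lemma 4.5, all nodes that carry any of these sites have one common direction $v$.

Let $e\in C_i(v)$, and let $q_{i,j}$ be the site of type $e$ among them. This site has a blocker in direction $v$. If its column were unmarked, Lemma 4.4 would give a node carrying it in another direction. So its column is marked, and $e\in X$. Thus $X$ contains $C_i(v)$, which is an option of requirement $i$.

It follows that $\mathrm{opt}(I)\le|X|\le8|T|/\Delta$. □

## 5 Consequences and Limits

The inapproximability in Theorem 2.1 extends to every fixed $d\ge3$, without the general-position clause, by placing $S$ in a three-dimensional subspace.

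The sliding scale conjecture [3] (see [7, Conjecture 1.3]) asserts in particular that NP has PCPs with $O(\log N)$ random bits, $O(1)$ queries, an alphabet of polynomial size, perfect completeness, and soundness error $1/N$.

**Corollary 5.1:** *If the sliding scale conjecture is true, then Theorem 2.1 holds with the factor $n^\delta$, for some $\delta=\delta(\beta)>0$.*

**Proof:** Pad the conjectured verifier so that it always queries exactly $r=O(1)$ distinct positions. Its accepted tuples can be listed in polynomial time, so the proof of Theorem 2.1 applies. The bound (1) becomes $kN^{1/r}/24$, and $n\le N^{O(1)}$. □

The usual argument of Pitt and Valiant [18] gives a consequence for learning.

**Corollary 5.2:** *Unless* NP = RP, *no polynomial-time PAC algorithm learns linear decision lists of size $k$ in $\mathbb{R}^3$ by linear decision trees of size at most $k^{1+1/(\log\log k)^c}$.*

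**Proof:** In the proof of Theorem 2.1 we have $rQ\le M$, so $M\le k\le3DW\le n$. For large $M$, the stated size is therefore at most $k\cdot n^{1/(\log\log n)^c}$. Run the learner, for its polynomial time bound, on the uniform distribution on $S$ with error parameter $1/(2n)$. Accept if it returns a tree within the stated size that classifies $S$ correctly. This procedure accepts with high probability in case 1 and never accepts in case 2. □

Finally, a routine greedy argument limits how far the hardness factor can be raised in $\mathbb{R}^3$. Let $K\ge1$ be the optimal size. The planes of an optimal tree separate every red-blue pair, so greedy set cover over the $O(n^3)$ possible splits finds $O(K\log n)$ planes that do the same. Test these planes in turn, omitting any test that does not split the current subset. The resulting tree has size at most $\min\{n,\,O((K\log n)^3)\}$, which is $O(Kn^{2/3}\log n)$. Unless P = NP, the best polynomial-time ratio in three dimensions therefore lies between $n^{1/(\log\log n)^c}$ and $O(n^{2/3}\log n)$.
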